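\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\II}{\mathbf{I}}
\DeclareMathOperator{\HH}{\mathbf{H}}
\DeclareMathOperator{\EE}{\mathbf{E}}
\DeclareMathOperator{\lic}{\mathsf{LIC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\congest}{\mathsf{CONGEST}}
\newcommand{\ktone}{\mathsf{KT}_1}

\title{A Short Proof of the Lower Bound on the\\
Local Information Cost of Graph Spanners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robinson (SODA 2021) proved that the nodes of an $n$-node network, each
knowing the IDs of its neighbors, must learn
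$\Omega(t^{-2}n^{1+1/(2t)}\log n)$ bits in total to find their incident
edges in a $(2t-1)$-spanner of size $O(n^{1+1/t+\epsilon})$. His theorem
assumes $\epsilon\le 1/(16(2t-1)^2)$,
$2\le t=O((\log n/\log\log n)^{1/3})$, and error probability at most $1/n$.

We give a short, self-contained proof. The hard instance is a single graph,
built greedily, and only its IDs are random. The proof yields the stronger
bound $\Omega(t^{-2}n^{1+1/(2t-1)}\log n)$ under the weaker assumptions
$\epsilon\le 1/(4t^2)$, $2\le t=o(\sqrt{\log n})$, and error probability at
most $1/2$. In this range, every polynomial-round algorithm in the
$\congest$ $\ktone$ model sends $\Omega(t^{-2}n^{1+1/(2t-1)})$ messages. For
constant $t$ and $\epsilon\le 1/(4t^2)$, this gives a negative answer to
Robinson's question of whether $\tilde O(n^{1+1/(2t)})$ bits suffice for
such algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

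How much must the nodes of a network communicate to solve a graph problem?
The answer depends on what they know at the start. Under the \emph{$\ktone$
assumption}~\cite{AGPV90}, each node is given the IDs of its neighbors, and
an algorithm can afford to leave most edges unused. For example, King,
Kutten, and Thorup~\cite{KKT15} find a minimum spanning tree with
$\tilde O(n)$ bits, however dense the graph is.

Robinson~\cite{Rob21} showed that spanners are more expensive. A
\emph{$k$-spanner} of an unweighted graph is a spanning subgraph that
stretches no distance by a factor of more than $k$. Every $n$-vertex graph
has a $(2t-1)$-spanner with $O(n^{1+1/t})$ edges~\cite{ADDJS93}. Robinson
introduced the \emph{local information cost} ($\lic$), which adds up what
the individual nodes learn about the graph. His main
theorem~\cite[Theorem~1]{Rob21} concerns the problem $P$ of constructing a
$(2t-1)$-spanner with $O\bigl(n^{1+\frac1t+\frac1{16(2t-1)^2}}\bigr)$ edges.
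For $2\le t=O((\log n/\log\log n)^{1/3})$ and error probability $1/n$, it
states that
\begin{equation}\label{eq:robinson}
  \lic_{1/n}(P)=\Omega\Bigl(\tfrac1{t^2}\,n^{1+\frac1{2t}}\log n\Bigr).
\end{equation}
From this he obtained the first nontrivial communication lower bound for
spanners under the $\ktone$ assumption. We know of no other proof
of~\eqref{eq:robinson}, and the purpose of this paper is to give a simpler
one.

\subsection{Our Results}

The following results hold for $2\le t=o(\sqrt{\log n})$, for
$(2t-1)$-spanners with $O(n^{1+1/t+1/(4t^2)})$ edges, and for error
probability at most $1/2$. As in~\cite{Rob21}, every node must output its
incident spanner edges.
\begin{itemize}
\item The local information cost is $\Omega(t^{-2}n^{1+1/(2t-1)}\log n)$
  (Theorem~\ref{thm:main}). This implies~\eqref{eq:robinson} in its entire
  parameter range. The proof uses only the textbook facts listed in
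  Appendix~\ref{sec:tools}.
\item The communication and time lower bounds
  of~\cite[Theorems~2--5]{Rob21} follow, with $1/(2t-1)$ in place of
  $1/(2t)$ in the exponent (Theorem~\ref{thm:models}). For constant $t$ and
  the above spanner size, this answers~\cite[Open Problem~3]{Rob21} in the
  negative (Corollary~\ref{cor:open}).
\end{itemize}

\subsection{Technical Approach}

We keep the plan of~\cite{Rob21}. The graph consists of disjoint complete
bipartite graphs of \emph{blue} edges, together with sparser \emph{red}
edges on one side. Random IDs prevent a node from telling the colors apart.
A small spanner must drop most blue edges while keeping the red edges that
lie on no short cycle. A node that outputs such a spanner has therefore
learned something about the colors.

Robinson samples the red edges independently, and most of his proof deals
with the consequences. To show that a red edge is unlikely to lie on a short
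cycle, he finds the sequences of colors that reach the most vertices, using
exchange arguments and a case analysis modulo~$3$. Two tail bounds then
control the degrees and the number of indispensable edges at a node. This
number is still random, so the entropy estimates have to be carried between
several conditional probability spaces.

We make two changes that remove these steps.
\begin{enumerate}
\item We insert the red edges greedily, always between distant vertices.
  Then \emph{every} red edge is indispensable. A single recurrence for the
  size of a ball shows that a constant fraction of the vertices reach
  \emph{exactly} the prescribed red degree.
\item We view the output of a node as a list that contains its red
  neighbors, and bound what the node learns in terms of the length of the
  list. Concavity of the logarithm sums these bounds, so there is no need to
  separate nodes with small outputs from nodes with large outputs.
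\end{enumerate}

\subsection{Additional Related Work}

Both tools are classical. Joining distant vertices of low degree is the idea
behind the high-girth graphs of Erd\H{o}s and Sachs~\cite{ES63}; see
\cite{Cha03,LS21} for greedy versions. The argument that considers the last
edge inserted on a short cycle is familiar from the greedy
spanner~\cite{ADDJS93}. We run this process on top of Robinson's blue graph,
which is itself full of short cycles. Our entropy estimate is an instance of
Fano's inequality for list decoding (cf.~\cite{AGK76}), and we prove the
case that we need.

Bounding the information that a node receives by way of its output was used
earlier for triangle listing~\cite{IG17,PRS18}. Hidden indispensable edges
also underlie round lower bounds for additive spanners~\cite{CKPY16} and
quantum query lower bounds for multiplicative spanners~\cite{CMY26}. For
synchronous models, \cite{Rob21} invokes the synchronizer of~\cite{PPS16}.
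We instead record round numbers in the transcript, as is done, for example,
in~\cite{DPR26}.

\subsection{Roadmap}

Sections~\ref{sec:models} and~\ref{sec:lic} recall the models and the local
information cost. The proof of the main theorem consists of
Sections~\ref{sec:graph} and~\ref{sec:proof}. Section~\ref{sec:applications}
derives the consequences for communication and time.

\section{Distributed Computing Models}\label{sec:models}

We work in the models of~\cite{Rob21}. The input $G$ is a graph on a fixed
set of $n$ nodes, together with an assignment of distinct $O(\log n)$-bit
IDs. The number $n$ and the set of IDs in use are known to everyone. The
\emph{initial state} $X_u$ of node $u$ consists of its ID, the set $N_u$ of
its neighbors' IDs, and its random bits, which are independent of $G$.

In the \emph{asynchronous clique}, any two nodes can exchange messages, and
each message includes its sender's ID. A node acts when it starts and when a
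message arrives. We fix an arbitrary delivery schedule. In the synchronous
models, messages have $O(\log n)$ bits and are sent in rounds. Per round, a
node may send one message to each neighbor in the \emph{$\congest$ $\ktone$
model}, one message to each node in the \emph{congested clique}, and
$O(\log n)$ messages in the \emph{node-capacitated clique}~\cite{AGG19}. In
the \emph{push-pull gossip model}~\cite{HMS18}, it may initiate one exchange
of messages per round.

The \emph{transcript} $\Pi_u$ is the sequence of messages that $u$ receives.
In the synchronous models, we tag each message with its sender's ID and its
round number. Thus, in every model, the output of $u$ is a function of
$(X_u,\Pi_u)$.

In the problem of constructing a $k$-spanner with at most $s$ edges, each
node $u$ outputs a set $F_u\subseteq N_u$. A run \emph{succeeds} if there is
such a spanner in which, for every $u$, the neighbors of $u$ are exactly the
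nodes with IDs in $F_u$. An algorithm is \emph{$\gamma$-error} if it
succeeds with probability at least $1-\gamma$ on every input. All logarithms
are to base~$2$.

\section{Local Information Cost}\label{sec:lic}

\begin{definition}[\cite{Rob21}]
The local information cost of an algorithm $\cA$ on inputs $G\sim\cG$, and
that of a problem $P$, are
\[
  \lic_\cG(\cA)=\sum_u \II[\,G:\Pi_u\mid X_u\,]
  \qquad\text{and}\qquad
  \lic_\gamma(P)=\inf_{\cA}\,\sup_{\cG}\,\lic_\cG(\cA).
\]
The infimum is over the $\gamma$-error algorithms for $P$ in the
asynchronous clique.
\end{definition}

The next lemma converts information into communication. It is needed only in
Section~\ref{sec:applications}.

\begin{lemma}\label{lem:conversion}
Let $\cG$ be any input distribution. If an asynchronous algorithm $\cA$
sends at most $b$ bits, then $\lic_\cG(\cA)\le 4b+2n$. If a synchronous
algorithm $\cA$ sends at most $M$ messages in at most $\tau$ rounds, then
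$\lic_\cG(\cA)\le O(M\log(n\tau))+2n$.
\end{lemma}
\begin{proof}
Write $\Pi_u$ using four letters: $0$, $1$, a separator between messages,
and an end marker. This encoding is prefix-free, so by~(F4) the quantity
$\II[G:\Pi_u\mid X_u]$ is at most twice its expected length. The $n$
encodings have total length at most $2b+n$ in the first case, and at most
$O(M\log(n\tau))+n$ in the second.
\end{proof}

\section{A Greedy Lower Bound Construction for Spanners}\label{sec:graph}

Let $k\ge3$ and $n\ge 8^k$ be integers, and put
$d=\lfloor n^{1/k}/4\rfloor$. Then
\begin{equation}\label{eq:d}
  d\ge 2,\qquad d\ge n^{1/k}/8,\qquad 2d^2\le(2d)^k\le n/8.
\end{equation}
We build a graph $G_0$ on $n$ vertices in two stages.

\paragraph{Blue Edges.}
Partition the vertices into $\lfloor n/(2d^2)\rfloor$ \emph{regions}, each
of size at least $2d^2$. In each region, select $d^2$ vertices and join them
by blue edges to all unselected vertices of that region. Let $U$ be the set
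of all selected vertices, so that $|U|=d^2\lfloor n/(2d^2)\rfloor\ge n/4$.

\paragraph{Red Edges.}
Apply the following rule for as long as possible:\footnote{To make $G_0$
connected, start by taking one vertex of $U$ from each region and linking
these vertices in a path. The rule permits this because $d\ge2$.}
\begin{quote}
If two vertices of $U$ each have fewer than $d$ red edges, and their
distance in the current graph is greater than $k$, join them by a red edge.
\end{quote}

Let $W\subseteq U$ be the set of vertices that end up with exactly $d$ red
edges. The input distribution $\cG_k$ is the fixed graph $G_0$ with a
uniformly random assignment of the IDs $1,\dots,n$. The nodes are not told
the colors.

\subsection{Critical Edges and Reachability}

\begin{lemma}\label{lem:critical}
Every $k$-spanner of $G_0$ contains all red edges.
\end{lemma}
\begin{proof}
If a $k$-spanner omits a red edge, then this edge lies on a cycle of $G_0$
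of length at most $k+1$. Consider the red edge of the cycle that was
inserted last. The rest of the cycle was present at that time, so its
endpoints were at distance at most $k$. This contradicts the rule.
\end{proof}

\begin{lemma}\label{lem:many}
$|W|\ge n/8$.
\end{lemma}
\begin{proof}
If $W=U$, we are done. Otherwise fix $u\in U\setminus W$, and let $R_j$ be
the set of vertices of $U$ at distance at most $j$ from $u$ in $G_0$. Since
the rule no longer applies, $U\setminus W\subseteq R_k$.

We claim that $|R_j|\le(2d)^j$. We have $|R_0|=1$ and $|R_1|\le d+1\le 2d$.
For $j\ge 2$, note that a nontrivial path between vertices of $U$ ends
either with a red edge or with two blue edges inside one region. Hence every
vertex of $R_j$, including $u$, is a red neighbor of a vertex of $R_{j-1}$
or shares a region with a vertex of $R_{j-2}$. By induction,
\[
  |R_j|\le d\,|R_{j-1}|+d^2\,|R_{j-2}|
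  \le\bigl(\tfrac12+\tfrac14\bigr)(2d)^j .
\]
This proves the claim, and~\eqref{eq:d} gives $|W|\ge n/4-(2d)^k\ge n/8$.
\end{proof}

\section{The Local Information Cost of Spanners}\label{sec:information}

\begin{theorem}\label{thm:main}
Let $t$ be an integer with $2\le t=o(\sqrt{\log n})$, let $\gamma\le1/2$,
and let $P$ be the problem of constructing a $(2t-1)$-spanner with
$O\bigl(n^{1+\frac1t+\frac1{4t^2}}\bigr)$ edges. Then
\[
  \lic_\gamma(P)=\Omega\Bigl(\tfrac1{t^2}\,n^{1+\frac1{2t-1}}\log n\Bigr).
\]
More precisely, this lower bound holds for $\lic_{\cG_{2t-1}}(\cA)$, for
every $\gamma$-error algorithm $\cA$ for $P$ in any model of
Section~\ref{sec:models}.
\end{theorem}

Theorem~\ref{thm:main} implies~\eqref{eq:robinson}, because $1/n\le 1/2$,
$\frac1{16(2t-1)^2}\le\frac1{4t^2}$, and
$(\log n/\log\log n)^{1/3}=o(\sqrt{\log n})$.\footnote{Robinson also reveals
to each node its number of indispensable red edges and whether the degrees
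are concentrated. Under $\cG_k$ such quantities are constants, so adding
them to $X_u$ changes nothing.}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first show that a short list containing a random set carries information
about that set.

\begin{lemma}\label{lem:list}
Let $C$ be a uniformly random $d$-element subset of a fixed finite set $N$,
and let $L$ be a random set that always satisfies
$C\subseteq L\subseteq N$. Then
$\II[C:L]\ge d\cdot\EE\bigl[\log(|N|/|L|)\bigr]$.
\end{lemma}
\begin{proof}
By~(F1), $\HH[C]=\log\binom{|N|}{d}$ and
$\HH[C\mid L]\le\EE\bigl[\log\binom{|L|}{d}\bigr]$. Subtract, and use
\[
  \binom{|N|}{d}\Big/\binom{|L|}{d}
  =\prod_{i=0}^{d-1}\frac{|N|-i}{|L|-i}
  \ge\Bigl(\frac{|N|}{|L|}\Bigr)^d. \qedhere
\]
\end{proof}

Let $k=2t-1$, and let $s=O(n^{1+1/t+1/(4t^2)})$ be the permitted number of
edges. For large $n$ we have $n\ge8^k$, so we may run $\cA$ on $G\sim\cG_k$.
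Let $J$ be the indicator of success.

\paragraph{One Node.}
Fix $u\in W$, and let $C_u$ be the set of IDs of its red neighbors. Given
$X_u$, all bijections between the neighbors of $u$ and the IDs in $N_u$ are
equally likely. Hence $C_u$ is a uniformly random $d$-element subset of
$N_u$. Define
\[
  L_u=\begin{cases}F_u&\text{if }J=1,\\ N_u&\text{if }J=0.\end{cases}
\]
By Lemma~\ref{lem:critical}, we always have $C_u\subseteq L_u\subseteq N_u$.
Therefore
\begin{equation}\label{eq:node}
  d\cdot\EE\Bigl[\log\frac{|N_u|}{|L_u|}\Bigr]
  \le\II[\,C_u:L_u\mid X_u\,]
  \le\II[\,G:\Pi_u,J\mid X_u\,]
  \le\II[\,G:\Pi_u\mid X_u\,]+1 .
\end{equation}
The first inequality is Lemma~\ref{lem:list}, applied for each value of
$X_u$. The second is~(F2), since $C_u$ is a function of $G$ and $L_u$ is a
function of $(\Pi_u,J,X_u)$. The third is~(F3), since $J$ is a single bit.

\paragraph{Summing over the Nodes.}
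Let $Z=\sum_{u\in W}\log(|N_u|/|L_u|)$, which is always nonnegative.
Summing~\eqref{eq:node} over $W$ gives
\begin{equation}\label{eq:sum}
  \lic_{\cG_k}(\cA)\ge d\cdot\EE[Z]-n .
\end{equation}
Suppose that $J=1$. Then $\sum_{u\in W}|L_u|\le2s$, so by
Lemma~\ref{lem:many} the average of $|L_u|$ over $W$ is at most $16s/n$. On
the other hand, the blue edges alone give $|N_u|\ge d^2\ge n^{2/k}/64$ for
each $u\in W$. By concavity of the logarithm,
\[
  \frac{Z}{|W|}\ge\log\frac{n^{2/k}/64}{16s/n}
  \ge\Bigl(\frac2k-\frac1t-\frac1{4t^2}\Bigr)\log n-O(1)
  \ge\frac{\log n}{5t^2}.
\]
The last step holds for large $n$, because
$\frac2k-\frac1t=\frac1{t(2t-1)}>\frac1{2t^2}$ and $(\log n)/t^2\to\infty$.
We now insert $d\ge n^{1/k}/8$, $\Pr[J=1]\ge1/2$, and $|W|\ge n/8$
into~\eqref{eq:sum}:
\[
  \lic_{\cG_k}(\cA)
  \ge\frac{n^{1/k}}8\cdot\frac12\cdot\frac n8\cdot\frac{\log n}{5t^2}-n
  =\Omega\Bigl(\tfrac1{t^2}\,n^{1+\frac1{2t-1}}\log n\Bigr).
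\]
This proves Theorem~\ref{thm:main}. \qed

\subsection{Lower Bounds for Distributed Spanner Algorithms}
\label{sec:applications}

\begin{theorem}\label{thm:models}
Let $t$, $\gamma$, and $P$ be as in Theorem~\ref{thm:main}. In the worst
case, a $\gamma$-error algorithm for $P$
\begin{enumerate}
\item[(a)] sends $\Omega(t^{-2}n^{1+1/(2t-1)}\log n)$ bits in the
  asynchronous clique;
\item[(b)] sends $\Omega(t^{-2}n^{1+1/(2t-1)})$ messages, and hence at least
  as many bits, in the $\congest$ $\ktone$ model and in the congested
  clique, provided that it takes $\mathrm{poly}(n)$ rounds;
\item[(c)] takes $\Omega(t^{-2}n^{1/(2t-1)}/\log n)$ rounds in the
  node-capacitated clique;
\item[(d)] takes $\Omega(t^{-2}n^{1/(2t-1)})$ rounds in the push-pull gossip
  model with $O(\log n)$-bit messages.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:conversion}. The term
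$2n$ in the lemma is negligible, since the bound of the theorem is
$\omega(n)$. This proves~(a). It also proves the message bound in~(b) for
polynomial-round algorithms in all four synchronous models. For~(c) and~(d),
we may assume that the algorithm takes at most $n$ rounds, so this message
bound applies. The two models allow only $O(n\log n)$ and $O(n)$ messages
per round, respectively.
\end{proof}

For constant $t$, the bound in~(b) exceeds $n^{1+1/(2t)}$ by a polynomial
factor. This settles~\cite[Open Problem~3]{Rob21} for $\epsilon\le1/(4t^2)$,
a range that includes every $\epsilon$ covered by the theorems of that
paper.

\begin{corollary}\label{cor:open}
Fix $t\ge2$ and $\epsilon\le1/(4t^2)$. No $\congest$ $\ktone$ algorithm with
error probability at most $1/2$ constructs a $(2t-1)$-spanner with
$O(n^{1+1/t+\epsilon})$ edges in $\mathrm{poly}(n)$ rounds using
$\tilde O(n^{1+1/(2t)})$ bits.
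\end{corollary}

\section{Future Work and Open Problems}

A gap remains between our bound and the size $n^{1+1/t}$ of the spanner. Our
red edges form a graph of girth greater than $2t$, so closing the gap by
making them denser runs into Erd\H{o}s's girth conjecture.

\begin{openproblem}
For every fixed $t\ge2$, does constructing a $(2t-1)$-spanner with
$\tilde O(n^{1+1/t})$ edges in $\mathrm{poly}(n)$ rounds require
$n^{1+1/t-o(1)}$ bits in the $\congest$ $\ktone$ model?
\end{openproblem}

\appendix
\section{Tools from Information Theory}\label{sec:tools}

We write $\HH$ for Shannon entropy, and
$\II[A:B\mid X]=\HH[A\mid X]-\HH[A\mid B,X]$ for conditional mutual
information. The following facts about discrete random variables $A$, $B$,
and $J$ are standard; see~\cite[Chapters~2 and~5]{CT06}.
\begin{itemize}
\item[(F1)] If $A$ takes at most $r$ values, then $\HH[A]\le\log r$, with
  equality if $A$ is uniform on $r$ values.
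\item[(F2)] (Data processing.) If $A'$ is a function of $(A,X)$ and $B'$ is
  a function of $(B,X)$, then $\II[A':B'\mid X]\le\II[A:B\mid X]$.
\item[(F3)] (Chain rule.)
  $\II[A:B,J\mid X]=\II[A:B\mid X]+\II[A:J\mid B,X]
  \le\II[A:B\mid X]+\HH[J]$.
\item[(F4)] (Source coding.) If $B$ has a prefix-free encoding over $q$
  letters with expected length $\ell$, then
  $\II[A:B\mid X]\le\HH[B]\le\ell\log q$.
\end{itemize}

\end{document}
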